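# Convergence in Arbitrary Order of the Viscosity Scheme for Split Variational Inclusion and Fixed-Point Problems Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme for a split variational inclusion and finitely many nonexpansive mappings when the mappings are applied in arbitrary order rather than cyclically. We prove that no algorithm decides whether the scheme converges for every order. This holds in a Euclidean space of fixed dimension, for two fixed linear nonexpansive mappings with rational matrices and a split inclusion whose solution set is a half-space. The integer normal vector of the half-space is the only input. In all of our instances the common solution is unique, the usual composition condition holds, and every periodic order gives convergence. It follows that the convergent instances have no computable rate of convergence that is uniform in the order. It also follows that stability under arbitrary switching is undecidable for two piecewise linear Euclidean nonexpansive mappings, although it is known to be decidable for linear ones. A planar example illustrates the difference between periodic and aperiodic orders.

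## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, and let $T_1,\dots,T_M$ be nonexpansive self-mappings of $\mathcal H_1$. The fixed-point problem (FPP) asks for a point of $\bigcap_i\operatorname{Fix}(T_i)$. For one mapping, it is solved by the anchored iteration of Halpern [1] and by its viscosity version, due to Moudafi [2]. Bauschke [3] treated several mappings by applying them cyclically. He assumed that the fixed points of the cyclic compositions are exactly the common fixed points. This assumption is called Condition C below.

The split variational inclusion problem (SVIP) involves maximal monotone operators $G_1$ on $\mathcal H_1$ and $G_2$ on $\mathcal H_2$, and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. One seeks $u$ with $0\in G_1(u)$ and $0\in G_2(Au)$. Byrne et al. [4] solved it by iterating
$$U=J_\lambda^{G_1}\big[I+\mu A^*(J_\lambda^{G_2}-I)A\big],\qquad J_\lambda^G=(I+\lambda G)^{-1}.\tag{1}$$
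Kazmi and Rizvi [5] combined this step with one nonexpansive mapping. Dilshad, Aljohani and Akram [6] proposed, for a contraction $f$, the scheme
$$u_{k+1}=\alpha_kf(u_k)+(1-\alpha_k)T_{i_k}Uu_k\tag{2}$$
with cyclic indices $i_k$, and stated its strong convergence under Condition C.

Condition C is tied to one order of the mappings. It is natural to ask what should replace it when the order is not prescribed. In finite dimensions, two results suggest that a checkable answer exists.

- For averaged mappings with a common fixed point, products converge in every order that uses each mapping infinitely often [7].
- For linear mappings that are nonexpansive in the Euclidean norm, Lagarias and Wang [8] proved that all infinite products tend to zero once the periodic products up to an explicit period do. For rational matrices this is a decision procedure. See [9] for small dimensions and [10] for polyhedral norms.

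On the negative side, stability is undecidable for piecewise affine systems [11] and for saturated linear systems [12]. Boundedness of matrix products is undecidable [13], as is uniform stability of continuous-time switched linear systems [14]. These results do not assume Euclidean nonexpansiveness, and the simulations in [11, 12] read their memory with expanding maps. For orthogonal matrices there are undecidability results about finite products applied to a given vector [15]. To our knowledge, none of them settles the convergence of all infinite products of Euclidean nonexpansive mappings.

We show that one linear inequality suffices for undecidability. Take $\mathcal H_1=\mathbb R^n$, $\mathcal H_2=\mathbb R$, $G_1=0$, and any maximal monotone $G_2$ with zero set $[0,\infty)$. For each recursively enumerable set $E\subset\mathbb N$, Theorem 15 provides two linear nonexpansive mappings and integer vectors $a,b,h$ with the following property. If $Au=\langle a+\nu b,u\rangle$, $f(0)=h$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then
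$$\text{(2) converges for every order}\iff\nu\in E.$$
For every $\nu$, Condition C holds and all periodic orders converge. Hence no algorithmically checkable condition characterizes convergence in arbitrary order. Our mappings $T_i$ are not averaged, and we make no attempt to keep $n$ small.

An orbit that avoids convergence moves asymptotically by isometries, so it cannot magnify stored information. We therefore store a stack of machine configurations at different distances from the origin of a torus, and reach them by long rotations. Each such journey must start further computations, so that a run cannot escape the simulation by travelling forever. This use of recursion is due to Hooper [16] and was applied to stability in [11, 12]. The new steps are its realization by rotations (Lemma 11) and the enforcement of polynomial relations by linear inequalities along dense orbits (Lemma 13).

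## 2. Prelude and Auxiliary Results

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. On powers of $\mathbb T=\mathbb R/2\pi\mathbb Z$ we use
$$|z|=\max_l|e^{\mathrm iz_l}-1|,$$
which satisfies the triangle inequality. A *rational trigonometric polynomial* is a polynomial in the $\cos z_l$ and $\sin z_l$ with rational coefficients.

**Definition 1.** A *control* is a sequence $(i_k)_{k\ge0}$ in $\{1,\dots,M\}$. It is *$W$-almost cyclic* if every index occurs among any $W$ consecutive terms.

**Lemma 2.** *Let $E\subset\mathbb N$ be recursively enumerable. There are a map $F:\mathbb R^d\to\mathbb R^d$, built from integer affine functions by sums, differences and minima, and vectors $c=c'+\nu c''$ with $c',c''\in\mathbb Z^d$, such that the first coordinate of $F^j(c)$*

*(i) equals $1$ for all $j\geq 0$ if $\nu\notin E$;*

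*(ii) equals $0$ for some $j$ if $\nu\in E$.*

*Proof.* Take a register machine that halts on input $\nu$ exactly when $\nu\in E$ [17]. Describe a configuration by the register contents $r_l$ and the indicators $\chi_q$ of the states. If state $q$ tests register $l$, its two branches have indicators $\min(\chi_q,r_l)$ and $\chi_q-\min(\chi_q,r_l)$. The next configuration is an integer affine function of the present one and of these indicators. Use $1-\chi_{\rm halt}$ in place of $\chi_{\rm halt}$, as the first coordinate. ∎

**Lemma 3** (see [18, Theorem 3.1]). *If $\gamma_0,\dots,\gamma_d$ are multiplicatively independent algebraic numbers of modulus one, there is $\beta_0>0$ such that*
$$|\gamma_0^{m_0}\cdots\gamma_d^{m_d}-1|\ge(2\|\mathbf m\|_\infty)^{-\beta_0}\qquad(0\ne\mathbf m\in\mathbb Z^{d+1}).$$

Choose Gaussian primes $\pi_0,\dots,\pi_d$ lying over distinct primes congruent to $1$ modulo $4$. Define $\theta\in\mathbb T^{d+1}$ by $e^{\mathrm i\theta_l}=\pi_l/\bar\pi_l$. These numbers belong to $\mathbb Q(\mathrm i)$, and they are multiplicatively independent by unique factorization.

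**Lemma 4.** *There is an integer $\beta\ge1$ with the following properties.*

*(i) $|j\theta|\ge(2j)^{-\beta}$ for all $j\ge1$.*

*(ii) For $0<r\le1/2$, $y,w\in\mathbb T^{d+1}$ and $\sigma=\pm1$, there is $j$ with $1\le j\le r^{-\beta}$ and $|y+j\sigma\theta-w|\le r$.*

*Proof.* Part (i) follows from Lemma 3. For (ii), put $p=\lceil r^{-3}\rceil$ and $\psi(z)=\prod_l\cos^{2p}(z_l/2)$. The Fourier coefficients of $\psi$ are nonnegative and sum to $1$. The constant coefficient is the largest, so it is at least $(2p+1)^{-d-1}$.

By Lemma 3, the mean of $\psi$ over the points $y-w+j\sigma\theta$, $1\le j\le N$, differs from the constant coefficient by at most $2(2p)^{\beta_0}/N$. For $N=\lceil4(2p)^{\beta_0}(2p+1)^{d+1}\rceil$, the mean is thus at least $\frac12(2p+1)^{-d-1}$. On the other hand, $|z|>r$ implies $\psi(z)\le(1-r^2/4)^p\le e^{-1/(4r)}$. For small $r$, one of the $N$ points therefore has norm at most $r$. Since $N$ is polynomially bounded in $1/r$, a sufficiently large $\beta$ works for all $r\le1/2$. ∎

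**Definition 5.** A *guarded system* on a set $X$ is a finite directed multigraph in which each edge $e$ carries a guard $Z_e\subset X$ and a map $g_e:X\to X$. A *run* is a path $e_0e_1\cdots$ together with points $x_k\in Z_{e_k}$ such that $x_{k+1}=g_{e_k}x_k$. We use two kinds.

(i) In a *torus system*, $X=\mathbb T^D$, and each $g_e$ adds $0$ or $\pm\vartheta_l$ to the $l$th coordinate. Here $e^{\mathrm i\vartheta_l}\in\mathbb Q(\mathrm i)$ is not a root of unity. Each guard is given by finitely many inequalities $\ell\ge0$, with $\ell$ a rational trigonometric polynomial.

(ii) In a *cone system*, $X=V\setminus\{0\}$ for a Euclidean coordinate space $V$, and the $g_e$ are rational orthogonal matrices. Each guard is given by finitely many inequalities $\ell\ge0$, with $\ell$ a rational linear form.

In a *family* of such systems, indexed by $\nu\in\mathbb N$, the graph and the maps are fixed, and each inequality has the form $\ell'+\nu\ell''\ge0$.

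**Remark 6.** A finite union of guards can be used as a guard, by means of parallel edges. Thus a torus system may use any combination, by "and" and "or", of nonstrict inequalities between functions built from rational trigonometric polynomials by sums, products, maxima and minima. Indeed, it suffices to specify, from the inside out, which argument attains each maximum or minimum. Each specification adds nonstrict polynomial inequalities.

## 3. Iterative Scheme and Its Convergence

**Iterative Scheme 7.**

*Step 0.* Fix a control $(i_k)$, a contraction $f$, a sequence $\{\alpha_k\}\subset[0,1]$ and a point $u_0$.

*Step 1.* For $k=0,1,\dots$, with $U$ as in (1), compute
$$v_k=Uu_k,\qquad u_{k+1}=\alpha_kf(u_k)+(1-\alpha_k)T_{i_k}v_k.$$

**Condition C.** The set $\bigcap_i\operatorname{Fix}(T_i)$ is nonempty and is the fixed-point set of each cyclic permutation of the product $T_1\cdots T_M$.

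**Condition H.** We have $\mathcal H_1=\mathbb R^n$, $\mathcal H_2=\mathbb R$, $M=2$, and $T_1,T_2$ are linear and nonexpansive. Moreover, $Au=\langle a,u\rangle$ with $a\ne0$, $G_1=0$, $G_2$ is maximal monotone with zero set $[0,\infty)$, $\lambda>0$, and $0<\mu<2/\|a\|^2$.

Under Condition H, put $\phi(t)=J_\lambda^{G_2}(t)-t$. The resolvent is nondecreasing and nonexpansive, with fixed-point set $[0,\infty)$. Hence $\phi(t)=0$ for $t\ge0$, and $0<\phi(t)\le-t$ for $t<0$. The mapping $U$ is nonexpansive, and
$$Uu=u+\mu\phi(\langle a,u\rangle)a,\qquad\|Uu\|^2\le\|u\|^2-\mu(2-\mu\|a\|^2)\phi(\langle a,u\rangle)^2.\tag{3}$$

**Definition 8.** A *conservative orbit* for a control $(i_k)$ is a sequence $\{x_k\}$ such that, for all $k$,
$$x_{k+1}=T_{i_k}x_k,\qquad\|x_k\|=\|x_0\|>0,\qquad\langle a,x_k\rangle\ge0.$$
By (3), these are exactly the orbits $x_{k+1}=T_{i_k}Ux_k$ of constant positive norm.

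**Lemma 9.** *Assume Condition H.*

*(i) Let $\Sigma$ be a nonempty, closed, shift-invariant set of controls, none of which has a conservative orbit. If $\alpha_k\to0$, then $u_k\to0$ and $v_k\to0$, uniformly over the controls in $\Sigma$.*

*(ii) If $\{x_k\}$ is a conservative orbit for the control in use, then*
$$\langle u_{k+1},x_{k+1}\rangle\ge\alpha_k\langle f(u_k),x_{k+1}\rangle+(1-\alpha_k)\langle u_k,x_k\rangle.\tag{4}$$

*Proof.* (i) Let $\kappa<1$ be the Lipschitz constant of $f$. By induction, $\|u_k\|\le\max\{\|u_0\|,\|f(0)\|/(1-\kappa)\}$. Hence there is $C$, independent of the control, such that
$$\|u_{k+1}-T_{i_k}Uu_k\|\le C\alpha_k,\qquad\|u_{k+1}\|\le\|u_k\|+C\alpha_k.$$
Suppose that $r=\limsup_k\sup_\Sigma\|u_k\|>0$. Choose times $k_j\to\infty$ and controls whose iterates satisfy $\|u^j_{k_j}\|\to r$. The second inequality and the definition of $r$ give $\|u^j_{k_j-N}\|\to r$ for each fixed $N$. Passing to a subsequence and using the first inequality, we find a control in $\Sigma$ and a vector of norm $r$ whose norm is preserved for $N$ steps. Such pairs form a decreasing sequence of nonempty compact sets. A point of their intersection gives a conservative orbit, which is a contradiction. Finally, $\|v_k\|\le\|u_k\|$.

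(ii) Since $\|T_{i_k}\|\le1$ and $\|T_{i_k}x_k\|=\|x_k\|$, we have $T_{i_k}^*x_{k+1}=x_k$. Since $\phi\ge0$ and $\langle a,x_k\rangle\ge0$, formula (3) gives
$$\langle T_{i_k}Uu_k,x_{k+1}\rangle=\langle Uu_k,x_k\rangle\ge\langle u_k,x_k\rangle.$$
This implies (4). ∎

### 3.1. A recursive walk on a torus

Fix $F$ and $c$ from Lemma 2. Let $\Lambda\ge1$ be an integer Lipschitz constant of $F$ for the maximum norm, and put
$$K=5\beta^2+1,\qquad\eta=\frac1{9\Lambda}.$$
In the expression for $F$, replace each affine function $\langle p,\xi\rangle+q$ by $\langle p,x\rangle+qt$. This gives a map $F^\sharp$ with $F^\sharp(x,t)=tF(x/t)$ for $t>0$. For $z=(z_0,\dots,z_d)\in\mathbb T^{d+1}$, define
$$s(z)=\sin z_0,\quad\varepsilon(z)=|s(z)|,\quad X(z)=(\sin z_1,\dots,\sin z_d),\quad Y(z)=F^\sharp\big(X(z),\varepsilon(z)^2\big).$$

Call $z$ a *node* if $|z|\le2\varepsilon(z)$. Note that $\varepsilon(z)\le|z|$ always holds. A nonzero node has a positive *scale* $\varepsilon(z)$, a *sign*, namely that of $s(z)$, and a *content* $\xi(z)=X(z)/\varepsilon(z)^2$.

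For $\sigma=\pm1$, a node $z$ is a *$\sigma$-root* if
$$\sigma s(z)\ge0,\qquad\|X(z)-\varepsilon(z)^2c\|_\infty\le\varepsilon(z)^3.\tag{5}$$
A node $z$ is a *successor* of $y$ if
$$s(z)\le0,\quad\varepsilon(y)\le\varepsilon(z)^K\le2^K\varepsilon(y),\quad\|\varepsilon(y)^2X(z)-\varepsilon(z)^2Y(y)\|_\infty\le\varepsilon(y)^2\varepsilon(z)^3.\tag{6}$$
For nonzero nodes, the last inequalities in (5) and (6) read, respectively,
$$\|\xi(z)-c\|_\infty\le\varepsilon(z),\qquad\|\xi(z)-F(\xi(y))\|_\infty\le\varepsilon(z).\tag{7}$$
The only successor of $0$ is $0$.

A node $z$ is *active* if
$$\varepsilon(z)\big(\varepsilon(z)^2+\|Y(z)\|_\infty\big)^K\le\eta^K\varepsilon(z)^{2K},$$
and *passive* if the reverse nonstrict inequality holds. It is *running* if $2X_1(z)\ge\varepsilon(z)^2$. For a nonzero node, running means $\xi_1(z)\ge1/2$, and active means
$$\varepsilon(z)^{1/K}\big(1+\|F(\xi(z))\|_\infty\big)\le\eta.\tag{8}$$

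**Definition 10.** A *state* is a triple $(z,y,\sigma)$, consisting of a moving register $z\in\mathbb T^{d+1}$, a resting register $y\in\mathbb T^{d+1}$ and a direction $\sigma=\pm1$. It is *flagged* if $4|y|\le|z|$ and one of the following holds:

- $z$ is a $\sigma$-root;
- $\sigma=+1$ and $z$ is a successor of $y$.

It is *strictly flagged* if it is flagged with all the inequalities involved, including the node inequality, being strict. The *walk* has the following transitions, in which $\tau=\pm1$.

| Transition | Allowed when | New state |
|---|---|---|
| (M) move | not strictly flagged, and $2\lvert z\rvert\ge\lvert y\rvert$ | $(z+\sigma\theta,\,y,\,\sigma)$ |
| (P) pass | flagged, $z$ passive, and $\tau s(z)\ge0$ | $(z+\tau\theta,\,y,\,\tau)$ |
| (C) call | flagged, and $z$ active and running | $(y+\theta,\,z,\,+1)$ |
| (R) return | $2\lvert z\rvert\le\lvert y\rvert$ and $\tau s(y)\ge0$ | $(y+\tau\theta,\,z,\,\tau)$ |

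The walk is a family of torus systems on $\mathbb T^{2d+2}$. The vertex records the direction and which of the two registers is moving. Each transition adds $\pm\theta$ to one register. After the inequalities involving $|\cdot|$ are squared, Remark 6 applies, because $|z|^2=\max_l(2-2\cos z_l)$. The parameter $\nu$ enters only through $c$ in (5), and it enters affinely.

The next lemma shows that a call restores the register it borrows exactly, although no guard tests for equality.

**Lemma 11.** *Suppose that a run performs (C) in a state $(w,y,\sigma)$ with $w\ne0$, and let $\tau$ be the sign of $w$. Unless the run ends first, it reaches $(w+\tau\theta,y,\tau)$ by a transition (R) after finitely many steps. We then say that the call returns.*

*In between, and outside nested calls, the resting register equals $w$. The moving register visits $y+\theta,\dots,y+j\theta$ for some $j\geq1$ and then retraces its steps to $y$. It is nonzero in every flagged state. The turning point $y+j\theta$ is a successor of $w$, at which either (P) or a returning call is performed.*

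*Proof.* Put $\delta=\varepsilon(w)^{1/K}$ and $\zeta=F(\xi(w))$. Since $w$ is an active node and the state is flagged,
$$\delta(1+\|\zeta\|_\infty)\le\eta\le\tfrac19,\qquad4|y|\le|w|\le2\delta^K.$$

We first find a ball of successors. Let $z^*$ have coordinates in $[-\pi/2,\pi/2]$, with $s(z^*)=-\frac32\delta$ and $X(z^*)=\frac94\delta^2\zeta$. On that interval $|e^{\mathrm it}-1|\le\sqrt2|\sin t|$, so $|z^*|<2.2\delta$. If $|z-z^*|\le\delta^4$, the sines of corresponding coordinates differ by at most $\delta^4$. Therefore
$$s(z)<0,\qquad1.4\delta<\varepsilon(z)<1.6\delta,\qquad|z|<2.3\delta<2\varepsilon(z),$$
$$\|X(z)-\varepsilon(z)^2\zeta\|_\infty\le\delta^4+4\delta^5\|\zeta\|_\infty\le2\delta^4<\varepsilon(z)^3.$$
Thus $z$ is a successor of $w$, with all inequalities strict.

By Lemma 4(ii), some $y+N\theta$ with $1\le N\le\delta^{-4\beta}$ lies in this ball. By Lemma 4(i), for $1\le j\le N$,
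$$|y+j\theta|\ge(2N)^{-\beta}-|y|\ge\delta^{5\beta^2}-\tfrac14|w|\ge9\delta^K-\tfrac14|w|>4|w|.\tag{9}$$

We now argue by induction on the least integer $q$ with $4^q|w|>2$. By (9), a call at one of the points $y+j\theta$, $1\le j\le N$, has a smaller value of $q$. By induction, it returns unless the run ends, and its net effect is that of (P). Inequality (9) also excludes (R) at these points.

While the direction is $+1$, it is preserved by (M) and by passes and calls at $(+1)$-roots. It is reversed by a pass or call at a successor of $w$, since such a successor has negative sign. The reversal happens at some $j\le N$, because the state $(y+N\theta,w,+1)$ is strictly flagged.

In direction $-1$, only $(-1)$-roots are flagged, so the direction is preserved and the moving register comes back to $y$. The state $(y,w,-1)$ is not flagged and satisfies $2|y|<|w|$. Only (R) is possible, and it leads to $(w+\tau\theta,y,\tau)$. ∎

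**Proposition 12.** *The walk has an infinite run if and only if $\nu\notin E$.*

*Proof.* Let $\nu\notin E$. Call a nonzero node $z$ *good* if $\|\xi(z)-F^j(c)\|_\infty\le2\varepsilon(z)$ for some $j$. Nonzero roots are good by (7). If $w$ is good and active and $z$ is a successor of $w$, then $\varepsilon(w)\le\eta\,\varepsilon(z)$ by (6) and (8). Hence
$$\|\xi(z)-F^{j+1}(c)\|_\infty\le\varepsilon(z)+2\Lambda\varepsilon(w)\le2\varepsilon(z),$$
so $z$ is good. A good active node is running, since $\xi_1(z)\ge1-2\eta^K>1/2$.

Start from $(\theta,0,+1)$ and choose any allowed transition at each step. By Lemma 11, outside calls the states are $(j\theta,0,+1)$ with $j\ge1$. Inside calls, the resting register is the node of the innermost pending call. By induction on time, the moving register is good in every flagged state. Thus (P) or (C) is allowed in each flagged state, and (M) or (R) is allowed in every other state. The run never ends.

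Now let $\nu\in E$, and let the first coordinate of $F^J(c)$ be $0$. Suppose that an infinite run exists.

*Small roots cannot be crossed.* Let $z^0$ be a nonzero root, and let $z^{j+1}$ be a successor of $z^j$ for $j<J$. By (6) and (7), as $\varepsilon(z^0)\to0$ we have $\varepsilon(z^j)\to0$ and $\xi(z^j)\to F^j(c)$, uniformly over all such chains. If $\varepsilon(z^0)$ is small, then no $z^j$ is passive and $z^J$ is not running. By repeated use of Lemma 11, neither (P) nor a returning call is possible at $z^0$.

For each $\sigma$, there are $\sigma$-roots of arbitrarily small positive scale that satisfy their defining inequalities strictly. For example, take coordinates near $0$ with $s(z)=\sigma\varepsilon$ and $X(z)=\varepsilon^2c$. Choose a nonempty open set $O_\sigma$ of such small roots, bounded away from $0$. If $z\in O_\sigma$ and $|y|$ is small enough, then $(z,y,\sigma)$ is strictly flagged and (R) is not allowed. In an infinite run every call at a nonzero node returns, so such a state cannot occur.

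*The resting register tends to zero.* Replace each outermost call at a nonzero node, up to its return, by a single step with the effect of (P). This gives an infinite reduced run. Its remaining calls occur only when $z=y=0$. Along the reduced run, $|y|$ is nonincreasing and is at least halved by each (R).

If $|y|$ did not tend to $0$, then $y$ would eventually be a nonzero constant and (R) would no longer occur. From then on the direction could change at most once, from $+1$ to $-1$. By Lemma 4(ii), the moving register would reach the set $2|z|<|y|$, where only (R) is allowed. This is a contradiction.

*A small root must be met.* By Lemma 4(ii), there is $N_0$ such that any $N_0$ consecutive points of an orbit of $z\mapsto z+\sigma\theta$ meet $O_\sigma$. Choose $\rho>0$ with $|j\theta|>2\rho$ for $1\le j\le N_0$.

Call a step of the reduced run a *break* if it exchanges the registers or changes the direction. At a break, $z=0$, or $2|z|\le|y|$, or $z$ is a successor of $y$. In the last case $|z|\le4|y|^{1/K}$. Hence, at all sufficiently late breaks, both registers have norm at most $\rho$. The next $N_0$ positions of the moving register then have norm greater than $\rho$, and no break occurs at them.

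So, whether or not there are infinitely many breaks, the reduced run contains arbitrarily late stretches of $N_0$ consecutive positions in one direction $\sigma$. Such a stretch meets $O_\sigma$ while $|y|$ is small, which was shown to be impossible. ∎

### 3.2. Passage to two matrices and one half-space

A trigonometric polynomial is a linear form in the characters $e^{\mathrm i\langle\mathbf m,\omega\rangle}$. However, a run of a cone system may start from a vector whose coordinates are not the characters of any point $\omega$. The next lemma rules this out using linear inequalities only.

**Lemma 13.** *For every family of torus systems, there are a family of cone systems, a coordinate $t$ preserved by all its maps, and a number $R$ such that the following hold for each $\nu$.*

*(i) If the torus system has an infinite run, then the cone system has an infinite run with $t=1$ and norm $R$.*

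*(ii) If the cone system has an infinite run, then so does the torus system.*

*(iii) No infinite run of the cone system has a periodic path.*

*Proof.* We first make all motion go forward. Write the point $p\in\mathbb T^D$ as $p_l=\omega_l-\omega_{D+l}$ with $\omega\in\mathbb T^{2D}$, and put $\vartheta_{D+l}=\vartheta_l$. A *unit step* adds $\vartheta_l$ to a single coordinate $\omega_l$. Realize the increments $\vartheta_l$, $0$ and $-\vartheta_l$ of $p_l$ by $(2,1)$, $(1,1)$ and $(1,2)$ unit steps of $(\omega_l,\omega_{D+l})$, respectively. Replace each edge by a chain of unit steps, with the old guard on the first step.

The existence of an infinite run is unaffected. In any infinite run, every $\omega_l$ now passes through a full forward orbit of an irrational rotation. Also, every closed path contains a unit step of every coordinate.

Let $\Delta\ge1$ bound the degrees of the guards in each variable. Put $\mathcal B=\{-\Delta,\dots,\Delta\}^{2D}$, and regard $V=\mathbb C^{\mathcal B}$ as a real space. A unit step of $\omega_l$ acts by $v_{\mathbf m}\mapsto e^{\mathrm im_l\vartheta_l}v_{\mathbf m}$, which is a rational orthogonal map. Call
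$$\hat\omega=(e^{\mathrm i\langle\mathbf m,\omega\rangle})_{\mathbf m\in\mathcal B}$$
a *character vector*. Each inequality in a guard becomes a rational linear inequality in $\hat\omega$, still affine in $\nu$.

Put $t=\operatorname{Re}v_{\mathbf 0}$. Write $[\gamma]=|\operatorname{Re}\gamma|+|\operatorname{Im}\gamma|$ for $\gamma\in\mathbb C$, and let $e_l$ be the unit multi-indices. On every edge, impose in addition
$$\operatorname{Im}v_{\mathbf 0}=0,\qquad[v_{\mathbf m}]\le2t,\tag{10}$$
$$\operatorname{Re}v_{e_l}\le t\le[v_{e_l}],\tag{11}$$
$$[v_{\mathbf m+e_l}-v_{\mathbf m}]\le2\,[v_{e_l}-t],\tag{12}$$
for all indices for which these expressions are defined. These conditions describe a finite union of rational polyhedral cones. Using parallel edges, we obtain a family of cone systems. Every character vector satisfies (10)–(12), since $|\gamma|\le[\gamma]\le\sqrt2|\gamma|$. This proves (i), with $R=\sqrt{\#\mathcal B}$.

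For (ii), take an infinite run. By (10) we have $t>0$, so we may assume $t=1$. The coordinate $v_{e_l}$ visits a dense subset of a circle centred at $0$. Its radius is $1$ by (11). Write $v_{e_l}=e^{\mathrm i\omega_l}$, so that $\omega$ evolves by unit steps. Then
$$v_{\mathbf m}=\gamma_{\mathbf m}e^{\mathrm i\langle\mathbf m,\omega\rangle},$$
where the numbers $\gamma_{\mathbf m}$ are constant along the run and $\gamma_{\mathbf 0}=1$. By (12),
$$|\gamma_{\mathbf m+e_l}e^{\mathrm i\omega_l}-\gamma_{\mathbf m}|\le2\sqrt2\,|e^{\mathrm i\omega_l}-1|$$
at all times. Along a sequence of times with $\omega_l\to0$, this gives $\gamma_{\mathbf m+e_l}=\gamma_{\mathbf m}$. Hence all $\gamma_{\mathbf m}$ equal $1$. The run consists of character vectors, and so it yields a run of the torus system.

For (iii), suppose that a closed path can be repeated forever from $v\ne0$, and let $g$ be the product of its maps. The vectors from which this is possible form, together with $0$, a closed convex cone that $g$ maps into itself. The Cesàro limit $\bar v$ of $g^jv$ lies in this cone and has the same coordinate $t>0$. But $g$ rotates the coordinate $v_{e_1}$ by a positive multiple of $\vartheta_1$. Thus $\bar v_{e_1}=0$, contrary to (11). ∎

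**Lemma 14.** *For a family of cone systems given by Lemma 13, there are an integer $W$, rational nonexpansive matrices $T_1,T_2$ and integer vectors $a,b,h$ with the following properties. The matrices $T_1$, $T_2$, $T_1T_2$ and $T_2T_1$ are nilpotent. For each $\nu$, the vector $a_\nu=a+\nu b$ is nonzero, and with $a_\nu$ as normal vector:*

*(i) if some control has a conservative orbit, then the cone system has an infinite run;*

*(ii) no periodic control has a conservative orbit;*

*(iii) if the cone system has an infinite run, then some $W$-almost cyclic control has a conservative orbit with $\langle h,x_k\rangle=1$ and $\|x_k\|=R$ for all $k$.*

*Proof.* Number the edges $r=1,\dots,m$, where edge $r$ goes from $p_r$ to $q_r$ and carries the map $g_r$. Write its guard as $\ell_{r,j}\ge0$ for $1\le j<L_r$. By adding zero forms, arrange that the numbers $L_r$ are distinct and at least $2$.

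Introduce *positions* $(q,i)$, for each vertex $q$ and $1\le i\le2m$, and positions $[r,j]$ for $1\le j<L_r$. Draw arrows
$$(q,i)\xrightarrow{1}(q,i+1)\qquad(i<2m),$$
$$(p_r,m+r)\xrightarrow{2}[r,1]\xrightarrow{2}\cdots\xrightarrow{2}[r,L_r-1]\xrightarrow{2}(q_r,r).$$
Call the second chain the *branch* of $r$. The arrows with a given label define a partial injection of the positions.

Let $\mathbb R^n$ be the direct sum of one copy of $V$ for each position. The matrix $T_i$ moves each block along the arrow labelled $i$, and annihilates the block if there is no such arrow. On the last arrow of branch $r$ it also applies $g_r$. Each $T_i$ is rational, nonexpansive and nilpotent. Since $L_r\ge2$, we have $T_1T_2T_1=0$, so $T_1T_2$ and $T_2T_1$ are nilpotent too.

Let $\langle a_\nu,\cdot\rangle$ be the sum of the forms $\ell_{r,j}$ applied to the blocks $[r,j]$, multiplied by a fixed positive integer that clears denominators. It is nonzero because of (10). Let $\langle h,\cdot\rangle$ be the sum of the coordinates $t$ of all blocks.

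In a conservative orbit, no nonzero block is ever annihilated. By nilpotency, both indices occur infinitely often, so the control contains a segment $1\,2^L\,1$ with $L\geq1$. Every nonzero block must traverse a complete branch during this segment. That branch is determined by $L_r=L$. Since distinct blocks never merge, there is exactly one nonzero block at all times.

The conditions $\langle a_\nu,x_k\rangle\ge0$ therefore test the guard of each branch that this block traverses. Between branches the block keeps its vertex and its value. The successive complete branches thus form an infinite run, which proves (i). A periodic control gives a periodic sequence of branch lengths, and hence a periodic path. So (ii) follows from Lemma 13(iii).

For (iii), Lemma 13(i) and (ii) provide an infinite run with $t=1$ and norm $R$. Follow it with a single nonzero block, using arrows labelled $1$ to pass from $(q_r,r)$ to the start of the next branch. The resulting control is $W$-almost cyclic for $W=1+\max\{2m,L_1,\dots,L_m\}$. ∎

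### 3.3. The main theorem

**Theorem 15.** *Let $E\subset\mathbb N$ be recursively enumerable. There exist integers $n,W$, linear nonexpansive mappings $T_1,T_2$ of $\mathbb R^n$ with rational matrices, and vectors $a,b,h\in\mathbb Z^n$ with the following property. Let $\nu\in\mathbb N$, let $Au=\langle a+\nu b,u\rangle$, and choose $G_1,G_2,\lambda,\mu$ as in Condition H. Let $u_0$ be arbitrary, let $f$ be a contraction, and let $\alpha_k\to0$. Then:*

*(i) Condition C holds, and $0$ is the only common solution of FPP and SVIP. Every nonempty finite composition of $T_1U$ and $T_2U$ has $0$ as its only fixed point. Iterative Scheme 7 converges to $0$ for every periodic control.*

*(ii) If $\nu\in E$, the scheme converges to $0$ for every control, uniformly in the control.*

*(iii) If $\nu\notin E$, there is a $W$-almost cyclic control, depending only on $\nu$, for which $\{u_k\}$ does not converge whenever $f(0)=h$ and $\sum_k\alpha_k=\infty$.*

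*Proof.* Apply Lemmas 13 and 14 to the walk of Definition 10. By Proposition 12, some control has a conservative orbit exactly when $\nu\notin E$.

(i) By nilpotency, $T_1$, $T_2$, $T_1T_2$ and $T_2T_1$ fix only $0$, which also solves SVIP. A nonzero fixed point of a composition of $T_1U$ and $T_2U$ would give a conservative orbit for a periodic control, contrary to Lemma 14(ii). Convergence follows from Lemma 9(i), applied to the finitely many shifts of a periodic control.

(ii) Apply Lemma 9(i) to the set of all controls.

(iii) Take the control and the orbit $\{x_k\}$ from Lemma 14(iii). Suppose that $u_k\to u$. The index $1$ occurs infinitely often, so $u=T_1Uu$, and $u=0$ by (i). Hence $f(u_k)\to h$ and $\langle f(u_k),x_{k+1}\rangle\to1$. Since $\sum\alpha_k=\infty$, inequality (4) gives $\liminf_k\langle u_k,x_k\rangle\ge1$. This is incompatible with $u_k\to0$ and $\|x_k\|=R$. ∎

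## 4. Consequences

Let $G_2$ be the normal cone operator of $[0,\infty)$. Then SVIP is the split feasibility problem $Au\in[0,\infty)$, and $U$ is the step of Byrne's CQ algorithm [19]. For a nonzero integer normal vector $a$ and $\mu=1/(2\|a\|^2)$, it reads
$$Uu=u+\frac{\max\{0,-\langle a,u\rangle\}}{2\|a\|^2}\,a.\tag{13}$$
In this section $E$ is the halting set, and $n,W,T_1,T_2,h$ and $a_\nu$ are the corresponding objects of Theorem 15. We consider the iteration
$$u_0=0,\qquad u_{k+1}=\frac1{k+2}\,h+\frac{k+1}{k+2}\,T_{i_k}Uu_k.\tag{14}$$

**Corollary 16.** *No algorithm decides, given a nonzero $a\in\mathbb Z^n$, whether (14) converges for every control. The same holds for convergence for every $W$-almost cyclic control. Both statements remain true under the promise that (14) converges to the unique common solution for every periodic control.*

*Proof.* By Theorem 15, such an algorithm applied to $a_\nu$ would decide $E$. ∎

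**Corollary 17.** *For $\nu\in E$ and $a=a_\nu$, let $N(\nu)$ be the least $k\ge1$ such that the iterates (14) satisfy $\|u_k\|<1/(2R)$ for all controls. Then $N(\nu)$ is finite, but no total computable function bounds $N$ on $E$.*

*Proof.* Finiteness is Theorem 15(ii). If $\nu\notin E$, inequality (4) along the orbit of Lemma 14(iii) gives $\langle u_k,x_k\rangle\ge k/(k+1)$. For that control, $\|u_k\|\ge1/(2R)$ for all $k\ge1$. The iterates are rational, and $u_k$ depends on only $k$ indices. A computable bound would therefore decide $E$ by a finite search. ∎

**Corollary 18.** *With $U$ as in (13), consider the nonzero $a\in\mathbb Z^n$ for which every orbit of*
$$x_{k+1}=T_{i_k}Ux_k$$
*tends to $0$ under every control. This set is recursively enumerable, and it is complete among such sets under many-one reductions. In particular, stability under arbitrary switching is undecidable in a fixed dimension for two Euclidean nonexpansive mappings, each consisting of two linear pieces.*

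*Proof.* By Lemma 9(i) with $\alpha_k=0$, stability is equivalent to the absence of conservative orbits. By compactness, this holds exactly when, for some $N$, no word of length $N$ has a conservative orbit. The condition $\|T_ix\|=\|x\|$ is the linear equation $T_i^*T_ix=x$. For a given word, we therefore only have to decide whether a rational polyhedral cone is $\{0\}$. This proves recursive enumerability. The map $\nu\mapsto a_\nu$ reduces $E$ to the set in question. ∎

**Remark 19.** The inequality constraint is essential. If $[0,\infty)$ is replaced by $\{0\}$ or by $\mathbb R$, the CQ step is linear. The stability problem of Corollary 18 is then decidable by the theorem of Lagarias and Wang [8], and it is determined by periodic controls.

## 5. Numerical Example

The instances of Theorem 15 are too large to display. The failure of periodic controls to detect divergence can, however, be seen in the plane. Identify $\mathbb R^2$ with $\mathbb C$, take $a=1$ in (13), and let
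$$T_1u=\frac{3+4\mathrm i}5\,u,\qquad T_2u=\frac{5-12\mathrm i}{13}\,u.$$
These are rotations by about $53.13^\circ$ and $-67.38^\circ$. The multipliers equal $(2+\mathrm i)/(2-\mathrm i)$ and $(3-2\mathrm i)/(3+2\mathrm i)$, so every nonempty product is a rotation of infinite order. Thus Condition C holds, and under a periodic control every nonzero orbit of the rotations leaves the half-plane $\operatorname{Re}u\ge0$. By Lemma 9(i), the scheme converges to $0$ for every periodic control.

Now put $x_0=1$ and $x_{k+1}=T_{i_k}x_k$, where $i_k=1$ if $\arg x_k\le0$ and $i_k=2$ otherwise. This control is $3$-almost cyclic, and $\operatorname{Re}x_k\ge5/13$ for all $k$. For the iteration (14) with $h=1$, inequality (4) gives
$$\|u_k\|\ge b_k:=\frac1{k+1}\sum_{j=1}^k\operatorname{Re}x_j\ge\frac{5k}{13(k+1)}.$$
Hence the iterates stay away from the unique solution. The first values are listed in Table 1.

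**Table 1.** The aperiodic control, its conservative orbit, and the lower bound for $\|u_k\|$.

| $k$ | $i_k$ | $\arg x_k$ (degrees) | $\operatorname{Re}x_k$ | $b_k$ |
|---|---|---|---|---|
| 0 | 1 | 0.00 | 1.000 | 0.000 |
| 1 | 2 | 53.13 | 0.600 | 0.300 |
| 2 | 1 | −14.25 | 0.969 | 0.523 |
| 3 | 2 | 38.88 | 0.778 | 0.587 |
| 4 | 1 | −28.50 | 0.879 | 0.645 |
| 5 | 2 | 24.63 | 0.909 | 0.689 |
| 6 | 1 | −42.75 | 0.734 | 0.696 |
| 7 | 2 | 10.38 | 0.984 | 0.732 |
| 8 | 1 | −57.00 | 0.545 | 0.711 |
| 9 | 1 | −3.87 | 0.998 | 0.740 |
| 10 | 2 | 49.26 | 0.653 | 0.732 |
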